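# The Cost of Preventing Multi-Conflicts in Multihop Wireless Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Links that are pairwise compatible may still fail together because their interference adds up. Such multi-conflicts can be prevented by giving the scheduler a list of link sets that must never be simultaneously active. This paper determines how much throughput is lost in the worst case when the list is fixed before the traffic is known. Powers and bit-rates are fixed, and there are $L$ links. For arbitrary channel gains, the best list of sets with at most $r$ links loses a factor of $L^{1/(r+1)}$, up to polylogarithmic factors. In particular, the exponent for conflict graphs is $1/3$. If sets of any size are allowed, then holding the loss to $L^{\varepsilon}$, for fixed $0<\varepsilon<1/6$, takes $L^{1/(4\varepsilon)+O(1)}$ sets. The polynomial loss can be avoided in two ways. If multi-conflicts may be corrected after scheduling, a random conflict graph loses only $O(\log^2 L)$. If the gains follow a fixed power law in any metric space, with equal transmit powers and SINR thresholds of at least one, then some conflict graph has no multi-conflicts and loses only $O(\log^4 L)$.**

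## I. Introduction

Much of the theory of wireless scheduling is stated in terms of a conflict graph. A receiver, however, responds to the sum of all interfering signals, so an independent set of the graph need not be usable. Wang and Bohacek [1] call such a failure a *multi-conflict*. Their algorithm for optimal scheduling repeatedly solves a maximum weighted independent set (MWIS) problem, and adds a constraint whenever the solution contains a multi-conflict. Their experiments needed few such constraints.

The constraints found in this way serve only the traffic for which they were found, whereas the conflict graph is built once. This paper asks whether multi-conflicts can also be dealt with once. That is, can we add edges to the graph, or supply a modest list of larger constraints, so that no multi-conflict ever arises and little throughput is lost for any traffic? The gains in [1] include ray-traced urban gains, so we first allow the gain matrix to be arbitrary.

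The closest earlier work is by Halldórsson and Tonoyan [2], [3]. They construct graphs whose independent sets are all feasible, with loss $O(\log^*\Delta)$ or $O(\log\log\Delta)$, where $\Delta$ measures the diversity of link lengths and rates. These results assume power control, a doubling metric, and negligible noise, and [3] shows that the assumptions are needed in that framework. There, a graph is compared with the graph of pairwise conflicts. Here, it is compared with the feasible sets themselves, and it may depend on the whole network. Hypergraph models of interference are studied in [4], and edge-weighted graphs in [5]. It is known that arbitrary gains can simulate any conflict graph [6]. We know of no earlier tight bounds for the reverse simulation.

There are three main findings.

- For arbitrary gains, the worst-case loss with constraints of at most $r$ links is $L^{1/(r+1)}$, up to polylogarithmic factors. Constraints of $O(\log L)$ links give a bounded loss.
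- With polynomially many constraints, of whatever size, the worst-case loss is polynomial. The exponent of the number of constraints needed is found to within an additive constant.
- A conflict graph has only polylogarithmic loss if multi-conflicts may be corrected afterwards, or if propagation is geometric with equal powers and thresholds of at least one.

Section II defines the problem. Arbitrary gains are treated in Section III and geometric gains in Section IV. Section V concludes, and the proofs are collected in the Appendix.

## II. System Model and Problem Formulation

We follow the model of [1]. There are $L\ge2$ links. Link $x$ has a fixed data rate $R_x$ and SINR threshold $T(x)$. The power that the receiver of $x$ gets from the transmitter of $y$ is $H_{y,x}$, and the noise is $\mathcal N$. We assume $H_{x,x}/T(x)>\mathcal N$, and define the normalized interference, or affectance,

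$$a(y,x)=\frac{H_{y,x}}{H_{x,x}/T(x)-\mathcal N}\quad(y\ne x),\qquad a(x,x)=0.$$

An *assignment* is a set $S$ of active links. It is *feasible* if

$$\sum_{y\in S}a(y,x)\le1\quad\text{for all }x\in S.\tag{1}$$

An infeasible pair is a *binary conflict*. Pairs that share a radio can be encoded by taking $a>1$. An infeasible set with no binary conflict is a *multi-conflict*.

A *schedule* gives a fraction $\alpha_S\ge0$ of the time to each assignment, with $\sum_S\alpha_S\le1$. It supports flow rates $f_\phi$ along paths $P(\phi)$ if

$$\sum_{\{\phi\,|\,x\in P(\phi)\}}f_\phi\le R_x\sum_{S\ni x}\alpha_S\quad\text{for each link }x.$$

Two throughput metrics are considered, with weights $w_\phi>0$. The max-min throughput is $\min_\phi w_\phi f_\phi$. The proportional fair throughput is $\prod_\phi f_\phi^{w_\phi}$, where the weights sum to one.

A *constraint* is a set $C$ of at least two links that may not all be active. As an inequality on activity variables it reads $\sum_{x\in C}v_x\le|C|-1$, which is the form used in [1]. We do not require $C$ itself to be infeasible.

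Given a list $\mathcal C$ of constraints, an assignment is *admissible* if it contains no member of $\mathcal C$. The list is *safe* if every admissible assignment is feasible. It has *order* $r$ if every constraint has at most $r$ links. Thus, a list of order two is a conflict graph.

Let $\Lambda(S)$ be the time needed to give each link of $S$ one unit of service with admissible assignments:

$$\Lambda(S)=\min\Big\{\sum_{I\text{ admissible}}\alpha_I\ :\ \alpha\ge0,\ \sum_{I\ni x}\alpha_I\ge1\text{ for all }x\in S\Big\}.\tag{2}$$

The *loss* of the list is the maximum of $\Lambda(S)$ over feasible $S$. The problem is to find a safe list with small loss, subject to a limit on its order or its length.

## III. Preventing Multi-Conflicts

### A. Introduction

Suppose that $a(y,x)=1/k$ for all $y\ne x$. There are no binary conflicts, and there are $\binom{L}{k+2}$ minimal multi-conflicts. For large $k$, a safe list that is short, or of small order, must therefore exclude some feasible assignments. Time-sharing can recover part of what is excluded, and this section determines how much.

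### B. Basics

The loss has a direct meaning in terms of throughput.

*Theorem 1:* Let a safe list have loss $\Lambda$. For any flows, paths, and weights, using only admissible assignments reduces the optimal throughput by a factor of at most $\Lambda$, under either metric. For each metric, this factor is attained by some weighted set of single-hop flows.

This theorem is established in Section VI-A.

### C. The Size of the Constraints

The construction replaces a bound on a sum by a sparse family of small forbidden sets. Let the links of a set $Y$ have weights $b_y$, and write $b(X)=\sum_{y\in X}b_y$. A *$(j,k)$-filter* on $Y$ is a family of $j$-element subsets of $Y$ with two properties.

- **(F1)** Every $X\subseteq Y$ with $b(X)>1$ contains a member.
- **(F2)** Every $X\subseteq Y$ contains at most $24\big(k(2b(X))^j+|X|\big)\ln L$ members.

Lemma 10 in the Appendix shows that a filter exists whenever $1/k\le b_y\le1/(2j)$ on $Y$.

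**Algorithm 1** Constructing a safe list of order $r$, for large $L$ and $2\le r\le\lceil\ln L\rceil$

1. Set $j=r-1$, $c=(L\ln^2L)^{1/(r+1)}$, and $k=c^j/\ln L$.
2. While the remaining links contain a feasible set of size at least $L/c$, remove it and call it a block. Let $W$ be the links that are left. The blocks and $W$ partition the links. List every pair of links from different parts.
3. List the members of an $(r,k)$-filter on $W$, with all weights equal to $1/k$.
4. For each $x\in W$, give each $y\in W\setminus\{x\}$ the weight $b_y=3a(y,x)$. Call $y$ *weak* if $b_y<1/k$, *strong* if $b_y>1/(2j)$, and *medium* otherwise.
   - (a) List $E\cup\{x\}$ for each member $E$ of a $(j,k)$-filter on the medium links.
   - (b) List $E\cup\{x\}$ for each minimal set $E$ of strong links with $b(E)>1/2$.

*Theorem 2:* There is an absolute constant $C_0$ such that, for every $r\ge2$, every network has a safe list of order $r$ with loss at most $C_0(L\ln^2L)^{1/(r+1)}$.

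No construction has a better exponent.

*Theorem 3:* For all $L\ge2$ and $r\ge2$, there is a network with $L$ links and no binary conflicts in which every safe list of order $r$ has loss at least

$$\frac{L^{1/(r+1)}}{5000\ln^2L}.\tag{3}$$

Sections VI-B and VI-C contain the proofs. The network in Theorem 3 is simple. Every link has a 3 dB margin, and every receiver hears a random subset of the other transmitters, all equally weakly.

*Corollary 4:* For arbitrary gains, the worst-case loss of the best safe conflict graph is $L^{1/3}$, up to polylogarithmic factors. For a bounded worst-case loss, order $O(\log L)$ is sufficient and order $\Omega(\log L/\log\log L)$ is necessary.

Theorem 2 is an existence result. Step 2 of Algorithm 1 requires up to $c+1$ searches for a large feasible set, and that problem is NP-hard for arbitrary gains [6]. Theorem 3 holds regardless of computing power.

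### D. The Number of Constraints

One might hope that a few well-chosen large constraints would do better. The next theorem places no limit on the order.

*Theorem 5:* Fix $0<\varepsilon<1/6$, and let $L$ be sufficiently large. Every network has a safe list with loss at most $L^\varepsilon$ and at most $L^{1/(4\varepsilon)+3}$ constraints. In some network, every safe list with loss at most $L^\varepsilon$ has more than $L^{1/(4\varepsilon)-1}$ constraints.

The proof is in Section VI-D. Thus, no list of polynomial length can guarantee a loss of $L^{o(1)}$.

### E. Correcting Multi-Conflicts After Scheduling

The lower bounds depend on the requirement that *every* admissible assignment be feasible. If assignments may be split after the schedule is computed, a graph suffices.

**Algorithm 2** Constructing a random conflict graph, with parameter $0<\eta\le1$

1. Set $t=(4\ln L)/\eta$, and join every binary conflict.
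2. Independently, join each other pair $\{x,y\}$ with probability $1-\exp\big(-t(a(x,y)+a(y,x))\big)$.

*Theorem 6:* For any network, with probability at least $1-3/L^3$, the graph given by Algorithm 2 with $\eta=1/2$ has the following properties.

- Every feasible set splits into at most $96\ln L+1$ independent sets.
- Every independent set splits, in polynomial time, into at most $\log_2L+1$ feasible sets.

In this event, for all traffic and either metric, optimizing over the graph and then splitting the assignments gives a feasible schedule within a factor $O(\log^2L)$ of optimal.

The proof is in Section VI-E. With this graph, each iteration of the algorithm in [1] is an ordinary MWIS problem, and no multi-conflict constraints are generated.

## IV. Geometric Propagation Models

Let the transmitter $\mathrm{tx}_x$ and receiver $\mathrm{rx}_x$ of each link lie in a metric space with distance $d$. Let $\gamma\ge1$ and $K\ge1$. We call the network *$(\gamma,K)$-geometric* if $T(x)\ge1$ for all $x$, and there is a $P_0>0$ such that

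$$P_0\le H_{y,x}\,d(\mathrm{tx}_y,\mathrm{rx}_x)^\gamma\le KP_0\tag{4}$$

whenever $y=x$ or $\{x,y\}$ is not a binary conflict. Nothing is assumed about the dimension, the node density, or the link lengths.

*Theorem 7:* Every $(\gamma,K)$-geometric network has a safe conflict graph with loss $O(24^\gamma K\log^4L)$. Given the metric, a polynomial-time randomized algorithm finds one with probability at least $1-3/L^3$.

The proof is in Section VI-F.

Besides ray-tracing, [1] uses two-ray propagation with and without lognormal shadowing. The two-ray gain is proportional to $\min(d^{-2},d_0^2d^{-4})$. This equals $\tilde d^{-4}$ for the metric $\tilde d=\max(\sqrt d,\,d/\sqrt{d_0})$. With shadowing of fixed variance, a union bound over the $L^2$ gains gives $K=e^{O(\sqrt{\log L})}$ with probability $1-O(1/L)$.

*Corollary 8:* Suppose that all transmit powers are equal and all thresholds are at least one. Under two-ray propagation, there is a safe conflict graph with loss $O(\log^4L)$. With lognormal shadowing of fixed variance, there is one with loss $L^{o(1)}$, with probability $1-O(1/L)$.

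*Remark 9:* The losses in Theorems 6 and 7 cannot be made constant. Alon and Sudakov [7, Theorem 2.2] prove the following for $2m\le s<L/2$. If every $s$ vertices of an $L$-vertex graph contain an independent set of size $m$, then the graph has an independent set of size $\Omega(m\log(L/s)/\log(s/m))$.

Take $s=\lfloor\sqrt L\rfloor$ and $a(y,x)=1/(s-1)$, which is realized by short equidistant links. Suppose that, for some graph, $\Lambda(S)\le c_1$ for all feasible $S$, and each independent set splits into $c_2$ feasible sets. Either $c_1>\ln L$, or the cited result applies with $m=\lfloor s/(2c_1)\rfloor$. In both cases, $c_1c_2=\Omega(\log L/\log\log L)$.

## V. Conclusions

For arbitrary gains, preventing all multi-conflicts before the traffic is known is expensive in the worst case. Constraints of $r$ links lose about $L^{1/(r+1)}$, and a loss of $L^\varepsilon$ takes about $L^{1/(4\varepsilon)}$ constraints. This gives a theoretical reason to treat multi-conflicts as they arise, as is done in [1]. Correction after scheduling, or geometric propagation as in Section IV with bounded $K$, reduces the loss of a graph to a power of $\log L$.

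The results are asymptotic, and the constants are too large to predict behavior at a few thousand links. The exact logarithmic factors remain open, as does the question of whether ray-traced networks resemble those of Theorem 3 or those of Theorem 7.

## VI. Appendix

### A. Preliminaries and Proof of Theorem 1

Three facts follow from (2).

- $\Lambda(S\cup S')\le\Lambda(S)+\Lambda(S')$.
- If a random admissible set contains each link of $S$ with probability at least $\theta$, then $\Lambda(S)\le1/\theta$.
- If each admissible subset of $S$ has at most $z$ links, then $\Lambda(S)\ge|S|/z$.

We use the standard Chernoff bounds [8, Ch. 4]. In particular, a sum $Z$ of independent indicators satisfies

$$\Pr(Z\ge z)\le2^{-z}\quad\text{for }z\ge6\,\mathbb EZ.\tag{5}$$

*Proof of Theorem 1:* Replace each feasible assignment of a schedule by its optimal cover in (2), and divide all times by $\Lambda$. If the old schedule supports $\mathbf f$, the new one supports $\mathbf f/\Lambda$.

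For the converse, take a feasible $S$ with $\Lambda(S)=\Lambda$. By linear programming duality, there are prices $\mu_x\ge0$ on $S$ that sum to $\Lambda$ and sum to at most one on each admissible set. Put a single-hop flow on each link with $\mu_x>0$. Using $S$ alone gives $f_x=R_x$ for all these flows. Any admissible schedule satisfies

$$\sum_x\frac{\mu_x}{\Lambda}\,\frac{f_x}{R_x}\le\frac1\Lambda.$$

Hence both $\min_xf_x/R_x$ and $\prod_x(f_x/R_x)^{\mu_x/\Lambda}$ are at most $1/\Lambda$. ■

### B. Proof of Theorem 2

*Lemma 10:* Let $j\ge1$ be an integer and let $k\ge1$. If $1/k\le b_y\le1/(2j)$ for all $y\in Y$, then a $(j,k)$-filter on $Y$ exists.

*Proof:* Select each $j$-set $E\subseteq Y$ independently with probability

$$1-\exp\Big(-4k\ln L\cdot2^jj!\prod_{y\in E}b_y\Big).$$

For $X\subseteq Y$, let $\sigma(X)$ be the sum of $b_{y_1}\cdots b_{y_j}$ over ordered $j$-tuples of distinct links of $X$. Then $\sigma(X)\le b(X)^j$. If $b(X)>1$, then $\sigma(X)\ge2^{-j}$, because removing fewer than $j$ links leaves weight above $1/2$.

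A set with $b(X)>1$ therefore contains no selected set with probability at most $L^{-4k}$. A minimal such set has at most $k+1\le2k$ links, so there are at most $L^{2k}$ minimal sets. Thus (F1) fails with probability at most $L^{-2k}\le1/4$.

The expected number of selected sets inside $X$ is at most $4k(2b(X))^j\ln L$. By (5), a nonempty $X$ violates (F2) with probability at most $2^{-24|X|\ln L}\le L^{-16|X|}$. The sum over $X$ is at most $\sum_{n\ge1}L^{-15n}<1/4$. ■

*Proof of Theorem 2:* Listing all pairs has loss at most $L$, so we may assume that $L$ exceeds an absolute constant. We may also assume $r\le\lceil\ln L\rceil$, since the claimed bound is already constant at that order. Then

$$k=\frac{L\ln L}{c^2}\ge\Big(\frac{L}{\ln L}\Big)^{1/3}\ge2r,$$

so Lemma 10 provides all the filters in Algorithm 1. Any $j$ strong links have weight above $1/2$, so the constraints of Step 4(b) also have at most $r$ links.

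*Safety.* An admissible set $I$ lies within a block or within $W$. In the first case it is feasible. In the second case, Step 3 gives $|I|\le k$. For $x\in I$, the weak, medium, and strong links of $I$ then have total weights at most $1$, $1$, and $1/2$, respectively. Since $b_y=3a(y,x)$, condition (1) holds.

*Loss.* There are at most $c$ blocks, and each is admissible. It therefore suffices to show that $\Lambda(S)\le2000c$ for each feasible $S\subseteq W$. We give each constraint inside $S$ an *owner*, which is one of its links.

By Step 2, every $X\subseteq S$ has $|X|/k\le L/(ck)=c/\ln L$. Also $1\le\ln L\le c^j$. By (F2), the number of Step 3 constraints inside $X$ is at most

$$24|X|\big(2^r(|X|/k)^j+1\big)\ln L\le60(2c)^j|X|.$$

If $X$ is nonempty, some link of $X$ thus lies in at most $60r(2c)^j\le60(4c)^j$ of them. Starting with $X=S$, make such a link the owner of these constraints, remove it, and repeat.

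The Step 4 constraints built for $x$ are owned by $x$. For $x\in S$, the other links of $S$ have total weight at most $3$, so at most $3k$ of them are medium. By (F2), the number of Step 4(a) constraints inside $S$ owned by $x$ is at most

$$24k(6^j+3)\ln L\le36(6c)^j.$$

Sample the links of $S$ independently with probability $\theta=1/(1000c)$, and delete the owner of every fully sampled constraint. The result is admissible. Given that $x$ is sampled, it is deleted with probability at most

$$60(4c\theta)^j+36(6c\theta)^j+6\theta<\tfrac12.$$

The last term is Markov's bound on the event that the sampled strong links have weight above $1/2$. Each link survives with probability at least $\theta/2$, so $\Lambda(S)\le2000c$. ■

### C. Proof of Theorem 3

Two known results are used. The first is a container theorem of Campos and Samotij. A set is independent in a hypergraph if it contains no edge.

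*Theorem 11 ([9, Theorem A]):* Let $\mathcal H$ be an $r$-uniform hypergraph on a finite set $V$, and let $0<\pi\le1/(8r^2)$. There is a family of subsets of $V$, called containers, indexed by distinct subsets of $V$ of size at most $8r^2\pi|V|$, such that every independent set lies in a container. For each container $U$, there is a family $\mathcal G$ of subsets of $U$, each of size at least two, such that every edge inside $U$ contains a member of $\mathcal G$, and $\sum_{E\in\mathcal G}\pi^{|E|}\le\pi|U|$.

The second is the lower tail bound for self-bounding functions.

*Theorem 12 ([10, Theorem 6.12]):* Let $Z\ge0$ be a function of independent random variables. Suppose that there are functions $Z_i$, not depending on the $i$th variable, with $0\le Z-Z_i\le1$ and $\sum_i(Z-Z_i)\le Z$. Then $\Pr(Z\le\mathbb EZ/2)\le e^{-\mathbb EZ/8}$.

Let $c=\lfloor L^{1/(r+1)}\rfloor$. Every loss is at least one, so (3) is trivial unless $c\ge200\ln^2L$, which we now assume. Set

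$$p=1/c,\qquad k=\lceil16c^{r-1}\ln L\rceil,\qquad u=4kc.$$

We have $r+1\le\ln L\le c$, and hence $c^{r+1}\le L\le ec^{r+1}$. It follows that

$$c\ge32r^2,\qquad k\ge r,\qquad L\le kc^2\le17L\ln L,\qquad u\le L/2.\tag{6}$$

For each link $x$, form a set $\Gamma(x)$ by including each $y\ne x$ with probability $p$, with all choices independent. Take $H_{x,x}=2T(x)\mathcal N$, $H_{y,x}=\mathcal N/k$ for $y\in\Gamma(x)$, and all other gains zero. Then $S$ is feasible exactly when $|\Gamma(x)\cap S|\le k$ for all $x\in S$. There are no binary conflicts.

We first show that a safe list must be dense on every large set. Call $(U,\mathcal G)$ a *sparse pair* if $|U|\ge u$, the family $\mathcal G$ consists of subsets of $U$ with between $2$ and $r$ links, and

$$\sum_{E\in\mathcal G}(16k/|U|)^{|E|}\le16k.\tag{7}$$

*Lemma 13:* With probability at least $7/8$, for every sparse pair $(U,\mathcal G)$ there is an infeasible set of $k+2$ links in $U$ that contains no member of $\mathcal G$.

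*Proof:* A uniformly random $u$-subset of $U$ contains $E$ with probability at most $(u/|U|)^{|E|}$. By averaging, some $u$-subset forms a sparse pair with the members of $\mathcal G$ inside it. So it suffices to treat $|U|=u$.

In that case $16k/u=4p$, and (7) gives

$$\sum_{E\in\mathcal G}p^{|E|}\le k,\qquad|\mathcal G|\le M:=u(c/4)^{r-1}.\tag{8}$$

Since $u\le M$ and $r+1\le4^{r-1}$, the number of such pairs is at most

$$L^uL^{rM}\le\exp(uc^{r-1}\ln L)\le e^{uk/16}.$$

Fix one pair. By (8),

$$\sum_{x\in U}\ \sum_{E\in\mathcal G:\,x\in E}p^{|E|-1}\le rk/p=ru/4.$$

Hence the inner sum is at most $r/2$ for at least $u/2$ links $x$. For such an $x$, let $Z$ be the largest size of a set $X\subseteq\Gamma(x)\cap U$ such that $X\cup\{x\}$ contains no member of $\mathcal G$.

One valid $X$ is obtained from $\Gamma(x)\cap U$ by deleting a link of $E\setminus\{x\}$ for each $E\in\mathcal G$ with $E\setminus\{x\}\subseteq\Gamma(x)$. Therefore

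$$\mathbb EZ\ge p(u-1)-k-r/2\ge2k.$$

Excluding one link from $\Gamma(x)$ lowers $Z$ by at most one, and can lower it only if the link belongs to a fixed optimal $X$. Theorem 12 thus gives $\Pr(Z\le k)\le e^{-k/4}$. If $Z\ge k+1$, then $x$ and $k+1$ links of an optimal $X$ form the required set.

The sets $\Gamma(x)$ are independent, so the pair fails with probability at most $e^{-uk/8}$. The union bound gives total failure probability at most $e^{-uk/16}<1/8$. ■

*Lemma 14:* Suppose that the conclusion of Lemma 13 holds. For every safe list of order $r$, there is a family of at most $\exp(740k\ln^2L)$ sets, each with fewer than $2u$ links, such that every admissible set lies in one of them.

*Proof:* Take any set $V$ with $|V|\ge2u$. Let $\mathcal H$ consist of the $r$-subsets of $V$ that contain a constraint. Admissible subsets of $V$ are independent in $\mathcal H$. Conversely, independent sets with at least $r$ links are admissible.

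Apply Theorem 11 with $\pi=32k/|V|\le4/c\le1/(8r^2)$. The index sets have size at most $m=256r^2k\le|V|$. By (6), the number of containers is at most $(eL/m)^m\le c^{2m}$.

Suppose that a container $U$ has $|U|\ge|V|/2$. Discard the members of its family $\mathcal G$ with more than $r$ links, since they lie in no edge. As $16k/|U|\le\pi$,

$$\sum_{E\in\mathcal G}(16k/|U|)^{|E|}\le\frac{16k}{\pi|U|}\sum_{E\in\mathcal G}\pi^{|E|}\le16k.$$

So $(U,\mathcal G)$ is a sparse pair. The infeasible set given by Lemma 13 is independent in $\mathcal H$ and has $k+2\ge r$ links. It is therefore admissible, which contradicts safety. Thus every container has fewer than $|V|/2$ links.

Start with all $L$ links, and repeatedly replace each set of size at least $2u$ by its containers. The recursion has depth at most $\log_2(L/u)\le\log_2c$. Since $r\ln c\le\ln L$, the number of final sets is at most

$$c^{2m\log_2c}=\exp\Big(\frac{512}{\ln2}\,kr^2\ln^2c\Big)\le\exp(740k\ln^2L).\qquad■$$

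*Proof of Theorem 3:* We show that the random network has the required property with probability at least $3/4$.

Independently of the network, put each link into a set $S$ with probability $q=kc/(2L)$, making these choices independently. For each $x$, the variable $|\Gamma(x)\cap S|$ is binomial with mean at most $k/2$. Hence $S$ is infeasible with probability at most $Le^{-k/6}\le1/32$.

By Markov's inequality, with probability at least $7/8$ the network is such that the conditional probability that $S$ is infeasible is at most $1/4$. With probability at least $3/4$, it has this property and also satisfies Lemma 13. Fix such a network and any safe list of order $r$.

For each set $U$ from Lemma 14,

$$\mathbb E|S\cap U|\le2uq=4k^2c^2/L\le68k\ln L.$$

By (5) and a union bound, all these intersections have at most $z=1200k\ln^2L$ links, except with probability at most $\exp(-90k\ln^2L)$. Also, $|S|\ge kc/4$ except with probability at most $e^{-kc/16}$.

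Some feasible $S$ therefore has both properties. Each of its admissible subsets has at most $z$ links, so

$$\Lambda(S)\ge\frac{kc}{4z}=\frac{c}{4800\ln^2L}\ge\frac{L^{1/(r+1)}}{5000\ln^2L}.\qquad■$$

### D. Proof of Theorem 5

*Upper bound.* Let $c=L^\varepsilon/\ln^2L$ and $n=\lceil\ln L/\ln c\rceil$. For large $L$, we have $c\ge4$, and $n$ is bounded in terms of $\varepsilon$. For each $x$, put $b_y=n\,a(y,x)$ and list the following constraints, all owned by $x$.

- List $\{x,y\}$ whenever $b_y>1/c$.
- For $j=2,\dots,n$, list $E\cup\{x\}$ for each member $E$ of a $(j,c^j)$-filter on $Y_j=\{y:c^{-j}<b_y\le c^{1-j}\}$.

The filters exist because $c^{1-j}\le1/(2j)$.

In an admissible set containing $x$, each $Y_j$ contributes weight at most one. Every other link has weight at most $c^{-n}\le1/L$. The total is at most $n$, so the list is safe.

Let $S$ be feasible and $x\in S$, so that $b(S)\le n$. Inside $S$, the link $x$ owns at most $48(2nc)^j\ln L$ constraints of size $j+1$. For $j=1$ this is immediate. For $j\ge2$ it follows from (F2) and $|S\cap Y_j|\le nc^j$.

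Sample $S$ at rate $\theta=1/(400nc\ln L)$ and delete owners as in Section VI-B. A sampled link is deleted with probability at most

$$48\ln L\sum_{j\ge1}(200\ln L)^{-j}<\tfrac12.$$

So the loss is at most $800nc\ln L$, which is at most $L^\varepsilon$ for large $L$.

To count the constraints, write $c=L^\beta$, where $\beta\to\varepsilon$. Since $b(Y_j)\le Lc^{1-j}$, (F2) bounds the size of the $j$th filter by

$$24\big(2^jL^{j(1+2\beta-j\beta)}+L\big)\ln L.$$

The exponent of $L$ in the first term is at most $(1+2\beta)^2/(4\beta)=1/(4\beta)+1+\beta$. Summing over $j$ and $x$, and adding the pairs, gives at most $L^{1/(4\varepsilon)+2+\varepsilon+o(1)}\le L^{1/(4\varepsilon)+3}$ constraints.

*Lower bound.* Define $r$ by $r+1=\lceil1/(2\varepsilon)\rceil-1$. Then $r\ge2$ and

$$\frac1{2\varepsilon}-1\le r+1<\frac1{2\varepsilon}.$$

Let $L'=\lfloor\sqrt L\rfloor$. Build the random network of Section VI-C on $L$ links, but with the values of $p$ and $k$ that belong to $L'$ and $r$.

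Call a set $W$ of $L'$ links *hard* if every safe list of order $r$ for the subnetwork $W$ has loss above $L^\varepsilon$. For large $L$, the bound (3) evaluated at $L'$ exceeds $L^\varepsilon$. By the proof of Theorem 3, each $W$ is hard with probability at least $3/4$. Fix a network in which at least $3/4$ of these sets are hard.

Consider a safe list with at most $L^{1/(4\varepsilon)-1}$ constraints. A uniformly random $W$ contains a constraint of more than $r$ links with probability at most

$$L^{1/(4\varepsilon)-1}(L'/L)^{r+1}\le L^{-1/2}.$$

So some hard $W$ contains none. The constraints inside this $W$ form a safe list of order $r$ for $W$, with the same values of $\Lambda(S)$ for $S\subseteq W$. The loss therefore exceeds $L^\varepsilon$. ■

### E. Proof of Theorem 6

Write $A(X)=\sum_{x,y\in X}a(y,x)$. The following lemma is a weighted form of a standard random graph argument, used for example in [7].

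*Lemma 15:* With probability at least $1-3/L^3$, the graph of Algorithm 2 has two properties.

1. Every independent set $X$ has $A(X)\le\eta|X|$.
2. Every feasible set can be colored with at most $12t+1$ colors.

*Proof:* A set with $A(X)>\eta|X|$ is independent with probability at most $e^{-tA(X)}\le L^{-4|X|}$.

A nonempty feasible set $X$ has no binary conflict and has $A(X)\le|X|$. Its expected number of edges is thus at most $t|X|$. By (5), it has more than $6t|X|$ edges with probability at most $2^{-6t|X|}\le L^{-4|X|}$.

The total probability of these events is at most $2\sum_{n\ge1}L^{-3n}\le3/L^3$. If none occurs, every nonempty subset of a feasible set has a vertex of degree at most $12t$ within that subset. Greedy coloring then gives property 2. ■

*Proof of Theorem 6:* The first claim is property 2 with $t=8\ln L$.

If $X$ is nonempty and independent, then $A(X)\le|X|/2$. So fewer than half of its links receive interference above one from $X$. The other links form a feasible set. Remove them and repeat. This ends within $\log_2L+1$ rounds.

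Finally, each of the two splittings costs at most its number of parts in throughput, by the rescaling used for Theorem 1. ■

### F. Proof of Theorem 7

Write $d(x,y)$ for the distance between the transmitters of $x$ and $y$. Define

$$\rho_x=\Big(\frac{KP_0}{H_{x,x}/T(x)-\mathcal N}\Big)^{1/\gamma},\qquad\delta(y,x)=1+\frac{d(x,y)}{\rho_x}.$$

By (4) and $T(x)\ge1$, the length of link $x$ is at most $\rho_x$.

*Lemma 16:* If $x\ne y$ are not in binary conflict, then

$$K^{-1}\delta(y,x)^{-\gamma}\le a(y,x)\le3^\gamma\delta(y,x)^{-\gamma}.$$

*Proof:* Let $s=d(\mathrm{tx}_y,\mathrm{rx}_x)$, so that $|s-d(x,y)|\le\rho_x$. By (4),

$$K^{-1}(\rho_x/s)^\gamma\le a(y,x)\le(\rho_x/s)^\gamma.$$

The lower bound follows from $s\le\rho_x\delta(y,x)$. For the upper bound, if $s\ge\rho_x$, then $\rho_x\delta(y,x)\le3s$. If $s<\rho_x$, then $\delta(y,x)\le3$, while $a(y,x)\le1$. ■

We next divide the links into classes. The use of cluster sizes is adapted from the heavy-path decomposition of trees [11].

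For each $x$, consider the graph that joins links at distance at most $6L\rho_x$, and let $B(x)$ be its component containing $x$. Any two of the sets $B(x)$ are nested or disjoint. The set $B(x)$ has diameter at most $6L^2\rho_x$, and it contains every $y$ with $\delta(y,x)\le6L$.

Let $h(x)=\lfloor\log_2|B(x)|\rfloor$. For each $h$, choose an *anchor* link in each minimal member of the family $\{B(x):h(x)=h\}$. No member of this family can contain two disjoint members, because of their sizes. So $B(x)$ contains exactly one minimal member of its family, whose anchor we denote by $o(x)$. If $h(x)=h(y)$ and $B(x)$ meets $B(y)$, then $o(x)=o(y)$.

The *class* of $x$ is the pair $\big(h(x),\lfloor\log_2\delta(o(x),x)\rfloor\big)$. Since $1\le\delta(o(x),x)\le1+6L^2$, there are $O(\log^2L)$ classes. Within a class, two links that interfere with a third also interfere with each other, in the following sense.

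*Lemma 17:* Let $x,y,z$ be links of one class, not necessarily distinct, with $\delta(y,x),\delta(z,x)\le D\le6L$. Then $\min\{\delta(y,z),\delta(z,y)\}\le8D$.

*Proof:* Both $y$ and $z$ lie in $B(x)$, so the three links share an anchor $o$. For some $Q\ge1$, the values $\delta(o,x)$, $\delta(o,y)$, and $\delta(o,z)$ all lie in $[Q,2Q)$. Assume without loss of generality that $\rho_z\le\rho_y$.

If $D\ge Q/2$, then

$$\delta(z,y)\le1+\frac{d(o,y)}{\rho_y}+\frac{d(o,z)}{\rho_z}\le4Q\le8D.$$

If $D<Q/2$, then

$$2Q\rho_y>d(o,y)\ge\rho_x\big(\delta(o,x)-\delta(y,x)\big)>Q\rho_x/2.$$

So $\rho_x<4\rho_y$, and $\delta(z,y)\le1+2(D-1)\rho_x/\rho_y\le8D$. ■

*Proof of Theorem 7:* Run Algorithm 2 with

$$\eta=\frac1{4\cdot24^\gamma K(1+\ln L)},$$

and also join every pair of links from different classes. Suppose that the properties in Lemma 15 hold for the graph from Algorithm 2. Coloring a feasible set one class at a time shows that the loss is at most

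$$O(\log^2L)\,(12t+1)=O(24^\gamma K\log^4L).$$

It remains to prove safety. Let $I$ be independent and $x\in I$. Then $I$ lies in one class and has no binary conflict. By Lemma 16, each $y\in I$ with $\delta(y,x)>6L$ has $a(y,x)\le1/(2L)$. These links contribute at most $1/2$ to (1).

Order the remaining links of $I\setminus\{x\}$ as $y_1,y_2,\dots$, so that $D_i=\delta(y_i,x)$ is nondecreasing. Let $X_i=\{x,y_1,\dots,y_i\}$. By Lemmas 16 and 17, each pair in $X_i$ contributes at least $K^{-1}(8D_i)^{-\gamma}$ to $A(X_i)$. Lemma 15 then gives

$$\binom{i+1}{2}K^{-1}(8D_i)^{-\gamma}\le\eta(i+1).$$

Hence

$$a(y_i,x)\le3^\gamma D_i^{-\gamma}\le\frac{2\cdot24^\gamma K\eta}{i}.$$

The sum over $i$ is at most $2\cdot24^\gamma K\eta(1+\ln L)=1/2$. Thus (1) holds at $x$. ■
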